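\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Y}{\mathbb Y}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\JKO}{JKO}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}
\title{\bf Limits of the JKO Scheme in Distributionally Robust Optimization: Sharp Step-Size Thresholds and No Acceleration}
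\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast Jordan--Kinderlehrer--Otto (JKO) steps can compute a least favorable distribution when the objective is $\mu$-strongly convex only along generalized geodesics with one fixed base, as in the framework of Zhu, Zhu and Xie. We prove that acceleration is impossible. For every small step size $\gamma$, any randomized algorithm that takes exact JKO steps from distributions of its choice needs $\Omega((\gamma\mu)^{-1}\log(1/\varepsilon))$ steps to reach relative accuracy $\varepsilon$. The plain JKO scheme is therefore optimal, although $\mathcal O((\gamma\mu)^{-1/2}\log(1/\varepsilon))$ proximal steps in the linearized transport metric suffice for the same objectives. We also find the sharp form of the known condition $\gamma\mu>36$. Steps that satisfy only the first-order condition converge if $\gamma\mu>2$ and can cycle if $\gamma\mu<2$. For $k$ exact steps, the worst-case ratio of final to initial squared distance is exactly $(\gamma\mu)^{-1}(1+\gamma\mu)^{1-2k}$.
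\end{abstract}

\section{Introduction}

Regularized distributionally robust optimization (DRO) trains a decision against an adversary who pays for departing from a reference distribution $\bP$. For a fixed decision with loss $\ell$, the adversary's best response is the least favorable distribution (LFD). It solves
\begin{equation}\label{P}\tag{P}
\min_{\Q\in\mathcal P_2}\ F(\Q):=\lambda\cdot\mathcal D(\Q,\bP)-\mathbb E_{\xi\sim\Q}[\ell(\xi)],
\end{equation}
where $\mathcal D$ is a discrepancy. Zhu, Zhu and Xie \cite{ZZX} compute the LFD by iterating the JKO step \cite{JKO}
\begin{equation}\label{eq:jko}
\JKO_\gamma(\Y):=\argmin_{\Q\in\mathcal P_2}\Big\{F(\Q)+\frac1{2\gamma}\W_2^2(\Q,\Y)\Big\},
\end{equation}
and they measure the cost of their minimax algorithms by counting such steps.

The classical theory of \eqref{eq:jko} assumes convexity along generalized geodesics (a.g.g.) with every base \cite{AGS,SKL,CLTX}. This excludes Wasserstein DRO, because $\frac12\W_2^2(\cdot,\bP)$ is convex with base $\bP$ but not with every base. The analysis in \cite{ZZX} assumes only that $F$ is $\mu$-strongly convex a.g.g.\ with \emph{one} base $\nu$. Here $\mu=\lambda-\rho$ when $\ell$ is $\rho$-weakly concave and $\mathcal D(\cdot,\bP)$ is $1$-strongly convex with that base. With
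\[
s:=\gamma\mu,
\]
it gives linear convergence under the unusual condition $s>36$ \cite[Proposition 3.10]{ZZX}. This leaves two questions. Is a lower bound on the step size necessary? And how many steps does the best algorithm need when the steps are short?

Recent work suggests that the second answer should scale as $s^{-1/2}$. Convexity with base $\nu$ is ordinary convexity of the optimal transport map in the Hilbert space $L^2(\nu)$. Ushiyama et al.\ \cite{UFFFI} and Nyl\"of et al.\ \cite{NNP} use this to accelerate methods whose proximal steps are taken in $L^2(\nu)$, and Lee and Nitanda \cite{LN} add momentum to the JKO step itself. The lower bounds in \cite{NNP} come from Euclidean space and have the accelerated order. Acceleration of gradient methods is known to fail in negative curvature \cite{HM,CB} and for nonconvex functions satisfying the Polyak--\L ojasiewicz (P\L) inequality \cite{YFL}. Neither result applies here, since Wasserstein space is nonnegatively curved and our objectives are strongly convex in a known Hilbert parameterization.

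In this paper, we show that JKO steps nevertheless cannot be accelerated under fixed-base convexity. For small $s$, their oracle complexity is $\Theta(s^{-1}\log(1/\varepsilon))$ (Theorem~\ref{thm:main}). The lower bound holds for all randomized algorithms, with exact steps and no restriction on the queried distributions. A variant with bounded queries holds for the particle form of Wasserstein DRO with a concave loss (Theorem~\ref{thm:particle}). The obstruction is that a JKO step rematches the mass of the query before moving it. We construct distributions for which the rematching always carries the answer to a place that reveals very little about the LFD.

We also answer the first question. The inexact steps of \cite{ZZX} are defined by a first-order condition. For such steps a lower bound on $s$ is necessary, and the threshold is exactly $2$ (Theorem~\ref{thm:stationary}). Exact steps converge for every $s$, but they are guaranteed to contract the distance used in \cite{ZZX} if and only if $s>(\sqrt5-1)/2$ (Theorem~\ref{thm:exact}). Both thresholds are sharp already for Wasserstein DRO in dimension at most three.

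\subsection{Organization}
Section~\ref{sec:step} determines the step-size thresholds. Section~\ref{sec:lower} states the oracle lower bounds, and Section~\ref{sec:hard} constructs the hard instances. Section~\ref{sec:concl} concludes. Background facts and all proofs are in the Appendices.

\subsection{Notation}
We write $\mathcal P_2$ for the distributions on $\R^d$ with finite second moment and $\mathcal P_2^r$ for those with a density. For $\Q\in\mathcal P_2^r$, the optimal transport (OT) map from $\Q$ to $\Q'$ is $T_\Q^{\Q'}$. For the base $\nu\in\mathcal P_2^r$ we abbreviate $T^\Q:=T_\nu^\Q$ and set $\W_\nu(\Q,\Q'):=\|T^\Q-T^{\Q'}\|_\nu$, where $\|\cdot\|_\nu$ is the norm of $L^2(\nu)$. For a vector $u$, the part with indices above $k$ is $u_{>k}$. For words, $|v|$ is the length, $v\preceq v'$ means that $v$ is a prefix of $v'$, and $\omega|k$ is the prefix of $\omega$ of length $k$. The letters $c,C$ denote positive absolute constants that may change from line to line.

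\section{Step-Size Thresholds for the JKO Scheme}\label{sec:step}

We work with the property of \eqref{P} established in \cite[Lemma 3.8]{ZZX}.

\begin{assumption}[Fixed-base strong convexity]\label{ass}
The functional $F:\mathcal P_2\to(-\infty,\infty]$ is proper and lower semi-continuous, and it attains its minimum $F^*$ at $\Q^*$. For all $\Q,\Q'\in\mathcal P_2$ and $t\in[0,1]$,
\[
F\big(((1-t)T^\Q+tT^{\Q'})_\#\nu\big)\le(1-t)F(\Q)+tF(\Q')-\frac\mu2t(1-t)\W_\nu^2(\Q,\Q').
\]
\end{assumption}

In particular,
\begin{equation}\label{eq:growth}
F(\Q)-F^*\ge\frac\mu2\W_\nu^2(\Q,\Q^*).
\end{equation}
The two terms of \eqref{eq:jko} are convex with different bases, so a stationary point of a JKO subproblem need not minimize it. We treat the two notions separately.

\subsection{First-Order Steps}

The following is the accuracy requirement of \cite[Assumption 3.9]{ZZX}.

\begin{definition}[Stationary step]
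A step from $\Q_i$ to $\Q_{i+1}\in\mathcal P_2^r$ is $\epsilon'$-stationary if some strong Wasserstein subgradient $g$ of $F$ at $\Q_{i+1}$ satisfies $\|g+\gamma^{-1}(I-T_{\Q_{i+1}}^{\Q_i})\|_{\Q_{i+1}}\le\epsilon'$.
\end{definition}

\begin{theorem}[Sharp threshold for stationary steps]\label{thm:stationary}
\leavevmode
\begin{enumerate}[{\rm(i)}]
\item Under Assumption~\ref{ass} with $s>1$, every $\epsilon'$-stationary step satisfies
\[
\W_\nu^2(\Q_{i+1},\Q^*)\le\frac2\mu\big(F(\Q_{i+1})-F^*\big)\le\Big(\frac{\W_\nu(\Q_i,\Q^*)+\gamma\epsilon'}{s-1}\Big)^2 .
\]
Hence, for $s>2$, we have $\W_\nu(\Q_k,\Q^*)\le(s-1)^{-k}\W_\nu(\Q_0,\Q^*)+\gamma\epsilon'/(s-2)$.
\item For every $s\in(0,2)$, there is $\bP=\nu\in\mathcal P_2^r(\R^2)$ such that $F=\frac12\W_2^2(\cdot,\bP)$ admits $0$-stationary steps that alternate forever between two non-optimal distributions.
\item For every $s>1$, the one-step factor $(s-1)^{-2}$ in {\rm(i)} is best possible, already for objectives of the form in {\rm(ii)}.
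\end{enumerate}
\end{theorem}

\begin{remark}
For squared distances, \cite[Proposition 3.10]{ZZX} gives the factor $(s+36)/(s^2/2+s-36)\sim2/s$ when $s>36$. Part (i) improves both the range and the order in $s$. Part (ii) shows that no analysis based on the first-order condition can remove the lower bound on the step size, even for the zero loss.
\end{remark}

\subsection{Exact Steps}

\begin{theorem}[Exact worst-case rate]\label{thm:exact}
Under Assumption~\ref{ass}, let $\Q_{i+1}\in\JKO_\gamma(\Q_i)$. For all $s>0$ and $k\ge1$,
\begin{align}
F(\Q_k)-F^*&\le(1+s)^{-2k}\big(F(\Q_0)-F^*\big),\label{eq:value}\\
\W_\nu^2(\Q_k,\Q^*)&\le\frac{\W_\nu^2(\Q_0,\Q^*)}{s(1+s)^{2k-1}}.\label{eq:distance}
\end{align}
For each $s$ and $k$, the constant in \eqref{eq:distance} is best possible, already for \eqref{P} with $\mathcal D=\frac12\W_2^2$, $\bP=\nu\in\mathcal P_2^r(\R^3)$ and a concave quadratic loss.
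\end{theorem}

\begin{remark}
The rate \eqref{eq:value} is known under a P\L\ inequality, from Chen et al.\ \cite{CCSW} in Euclidean space and from Zhu and Chen \cite{ZC} in Wasserstein space. The new statement is the sharp bound \eqref{eq:distance}. Its one-step factor is below $1$ exactly when $s>(\sqrt5-1)/2$. A short step can increase the squared distance to the LFD by a factor close to $1/s$.
\end{remark}

\section{Oracle Complexity of JKO Steps}\label{sec:lower}

We now ask whether a better choice of query points can improve on \eqref{eq:value}.

\begin{definition}[JKO algorithm]
A JKO algorithm with $K$ calls is given $\mu,\gamma,\nu$ and $\Q_0$. It adaptively chooses $\Y_1,\dots,\Y_K\in\mathcal P_2$, receives the set $\JKO_\gamma(\Y_i)$ after each choice, and outputs some $\widehat\Q\in\mathcal P_2$. It may use randomness and unlimited computation, but has no other access to $F$.
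\end{definition}

Such an algorithm can compute the OT maps between all distributions it has seen. The definition therefore covers momentum along geodesics, generalized geodesics and particle trajectories.

\begin{theorem}[No acceleration]\label{thm:main}
There are absolute constants $s_0,c,C>0$ with the following property. Let $s=\gamma\mu\le s_0$ and $K\ge1$. There exist a dimension $d$, a base $\nu$, a starting point $\Q_0$ and a finite family of objectives satisfying Assumption~\ref{ass}, none minimized at $\Q_0$, for which all JKO steps exist. For $F$ drawn uniformly from this family, every JKO algorithm with $K$ calls satisfies, with probability at least $3/4$,
\begin{align}
F(\widehat\Q)-F^*&\ge c\,e^{-CsK}\big(F(\Q_0)-F^*\big),\label{eq:lb}\\
\W_\nu^2(\widehat\Q,\Q^*)&\ge c\,e^{-CsK}\,\W_\nu^2(\Q_0,\Q^*).\notag
\end{align}
Together with \eqref{eq:value}, this shows that reducing the objective gap by a factor $\varepsilon\le c/2$ has oracle complexity $\Theta(s^{-1}\log(1/\varepsilon))$.
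\end{theorem}

\begin{remark}[Separation of two proximal oracles]
Replace $\W_2^2(\Q,\Y)$ in \eqref{eq:jko} by $\|T^\Q-T\|_\nu^2$, with a query $T\in L^2(\nu)$. This is the type of step used in \cite{UFFFI,NNP}. It evaluates the gradient of a Moreau envelope with condition number $1+1/s$, so Nesterov's method \cite{Nes} needs only $\mathcal O(s^{-1/2}\log(1/\varepsilon))$ calls. On the same objectives and with the same step size, the JKO oracle is quadratically worse in its dependence on $s$.
\end{remark}

The objectives in Theorem~\ref{thm:main} are general functionals. The construction also applies to the Wasserstein discrepancy itself when distributions are represented by particles.

\begin{theorem}[No acceleration for particle Wasserstein DRO]\label{thm:particle}
Let $s=\gamma\lambda\le s_0$, $K\ge1$ and $R_0\ge1$. There exist empirical measures $\bP$ and $\Q_0$ with $\mathsf n$ equally weighted points, a polytope $\Xi$ and a finite family of concave losses on $\Xi$ with the following property. Take $\mathcal D=\frac12\W_2^2$, and restrict \eqref{P} and \eqref{eq:jko} to $\mathsf n$-point empirical measures on $\Xi$. Suppose that all queries are $\mathsf n$-point measures with $\W_2(\Y_i,\Q_0)\le R_0\W_2(\Q_0,\Q^*)$. Then \eqref{eq:lb} holds with probability at least $3/4$ for a uniformly drawn loss, with constants independent of $R_0$.
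\end{theorem}

\section{Construction of Hard Instances}\label{sec:hard}

Our distributions consist of a fixed heavy \emph{bulk} and one light particle. The objective is a strongly convex function $f_\omega$ of the particle's position, where $\omega$ is a hidden word. As in classical lower bounds \cite{NY}, we let each call reveal only a few more coordinates. Here, however, $f_\omega$ alone is easy to minimize, and it conceals the later letters of $\omega$ only inside certain small balls. The bulk forces the JKO answer into those balls. It divides space into cells and carries mass almost freely within each cell, so the particle moves to a nearly best point of its cell. We shape the cells so that these points lie in the balls.

We scale $F$ so that $\mu=2$, and the JKO objective becomes $F+\W_2^2/s$. We also allow a common total mass other than $1$, since normalizing it scales $F$, $\W_2^2$ and $\W_\nu^2$ equally. The absolute constants $C_0,L_0,\kappa,\Theta,C_1,l_0,M,A$ are fixed below in this order. We put $\delta:=As$, which is as small as needed by the choice of $s_0$.

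\subsection{Strongly Convex Functions with a Hidden Word}

Fix integers $n\ge1$ and $D\ge2$, and let $q:=1-\delta$ and $N:=n+\lceil1/\delta\rceil$. Define $a\in\R^N$ by $a_j:=\sqrt\delta\,q^j$. Summing the geometric series gives
\[
q^k/2\le\varrho_k:=\|a_{>k}\|\le q^k\qquad(0\le k\le n).
\]
For $\tau\ge0$, $y\in\R$ and $u\in\R^N$, set
\begin{equation}\label{eq:psi}
\begin{aligned}
G_j(\tau,y)&:=(y-a_j)^2+a_j\big(2y+8\sqrt\delta\,\tau-3a_j\big)_+\\
&\phantom{:}=y^2+\max\{a_j^2-2a_jy,\ 8\sqrt\delta\,a_j\tau-2a_j^2\},
\end{aligned}
\end{equation}
and
\[
G(\tau,u):=\sum_{j=1}^NG_j(\tau,u_j),\qquad h(u):=2\|u-a\|^2+G(\|u-a\|,u),\qquad m_k:=\min_{u_{>k}=0}\sqrt{h(u)}.
\]

\begin{lemma}[Geometric levels]\label{lem:levels}
There are absolute constants $C_0,L_0\ge1$ such that $\sqrt h$ is $L_0$-Lipschitz, $q^k/2\le m_k\le12q^k$ for $0\le k\le n$, and
\begin{equation}\label{eq:spacing}
\delta m_k^2/C_0\le m_{k-1}^2-m_k^2\le C_0\delta m_k^2\qquad(1\le k\le n).
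\end{equation}
\end{lemma}

Put $\kappa:=30C_0$ and $\Theta:=8\kappa C_0$. Words have letters in $\{1,\dots,D\}$, and $m_v:=m_{|v|}$. Let $E$ be the Euclidean space of points $x=(t,w)$, where $t\in\R$ and $w$ has one coordinate for each nonempty word of length at most $N$. A word $\omega$ of length $N$ splits $w$ into $u=(w_{\omega|j})_{j=1}^N$ and the remaining coordinates $w^\perp$. Define
\begin{gather*}
\zeta:=\|u-a\|+6L_0\Theta\|w^\perp\|,\qquad \tau:=\max\{t,2\zeta-t\},\\
f_\omega(x):=t^2+\tau^2+\|w^\perp\|^2+G(\tau,u),\qquad r_\omega:=\sqrt{f_\omega}.
\end{gather*}
Let $x_\omega^*$ be the point with $t=0$, $u=a$ and $w^\perp=0$.

\begin{lemma}[Properties of $f_\omega$]\label{lem:f}
\leavevmode
\begin{enumerate}[{\rm(i)}]
\item $f_\omega-\|\cdot\|^2$ is convex, $\|x-x_\omega^*\|^2\le f_\omega(x)\le C\|x-x_\omega^*\|^2$, and $r_\omega$ is $C$-Lipschitz.
\item If $k\le n$ and $\omega|(k+1)\ne\omega'|(k+1)$, then $r_\omega-m_k\ge\Theta(m_k-r_{\omega'})$ on $E$.
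\item For each word $v$ with $1\le|v|\le n$, there is a closed ball $B_v\subset\{\|x\|\le20\}$ with center $p_v$ and radius $\delta m_v$ on which the following hold. All $f_\omega$ with $\omega\succeq v$ coincide and satisfy $|r_\omega-m_v|\le C_1\delta m_v$. For every other $\omega$, we have $r_\omega\ge(1+\sqrt\delta/24)m_v$.
\end{enumerate}
\end{lemma}

\subsection{Cells}

Let $X\subset E$ be a convex polytope between the centered balls of radii $20$ and $30$. We add a bump over each ball $B_v$ to the lower envelope of the $r_\omega$:
\[
R(x):=\min_\omega r_\omega(x)+M\max_{1\le|v|\le n}\big(\delta m_v-\|x-p_v\|\big)_+ .
\]
Set $U_\emptyset:=X$ and, for $1\le|v|\le n$,
\[
U_v:=\{x\in X:\ R(x)<m_{|v|-1}\text{ and }r_\omega(x)<m_{|v|-1}\text{ for some }\omega\succeq v\}.
\]
The \emph{cells} are $X_v:=U_v\cap\{R\ge m_v\}$ for $|v|<n$ and $X_v:=U_v$ for $|v|=n$. They do not depend on the hidden word.

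\begin{lemma}[Geometry of the cells]\label{lem:cells}
For suitable absolute constants $l_0$ and $M$, the following hold.
\begin{enumerate}[{\rm(i)}]
\item $R\le(1+2M\delta)r_\omega$ everywhere, and $R\le r_\omega$ outside $\bigcup_{l=1}^nB_{\omega|l}$.
\item The cells partition $X$, and $U_v=\bigcup_{v'\succeq v}X_{v'}$. For $|v|<n$ and each letter $j$, the boundary of $U_{vj}$ relative to $X$ is nonempty and lies in $\{R=m_v\}\cap X_v\cap\overline{X_{vj}}$.
\item For $i\le n-l_0$, some $x\in X_{\omega|i}$ satisfies $f_\omega(x)<\big(1-(\Theta C_0+6\kappa)\delta\big)m_i^2$.
\end{enumerate}
\end{lemma}

Let $L\ge1$ be an absolute Lipschitz constant for $R$, and fix $A:=24L^2$.

\subsection{The Bulk}

Let $\R^d$ contain, as mutually orthogonal subspaces, $E$ and one plane $Z_v$ for each word with $|v|\le n$. Define
\[
g_v:=\sqrt{\kappa s\delta}\,m_v,\qquad \Sigma_v:=\{x+z:\ x\in X,\ z\in Z_v,\ \|z\|=g_v+\dist(x,X_v)\}.
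\]
These sets are disjoint and lie in the centered ball of radius $100$. Each $\Sigma_v$ is connected and passes over the cell $X_v$ at height $g_v$. For finite sets $S_v\subset\Sigma_v$ with union $S$ and an integer $W$, put
\[
\beta:=W\sum_{b\in S}\delta_b,\qquad c_\Y(\xi):=\W_2^2(\beta+\delta_\xi,\Y),
\]
where $\delta_b$ is a unit point mass. Thus $c_\Y(\xi)$ is the transport cost when the particle is at $\xi$. We call a query $\Y$ \emph{$\bar R$-bounded} if $c_\Y(\xi)\le\bar R^2$ whenever $\|\xi\|\le100$.

\begin{lemma}[Transport through the bulk]\label{lem:bulk}
For each $\bar R$, one can choose the sets $S_v$ and the integer $W$ so that, for every $\bar R$-bounded $\Y$, there are numbers $\Phi_v$ with the following properties.
\begin{enumerate}[{\rm(i)}]
\item $|c_\Y-\Phi_v|\le2g_v^2$ on $\overline{X_v}$, and $|\Phi_v-\Phi_{v'}|\le\Theta s(m_v^2-m_{v'}^2)$ for $v\preceq v'$.
\item For every word $v_0$ of length $k<n$, all but at most $6\bar R^2/(s\delta m_n^2)$ letters $j$ satisfy
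\begin{equation}\label{eq:barrier}
\Phi_v\ge\Phi_{v_0}+2s(m_k^2-m_v^2)-Cs\delta m_k^2\qquad\text{for all }v\succeq v_0j,\ |v|\le n.
\end{equation}
\end{enumerate}
\end{lemma}

We call a letter satisfying \eqref{eq:barrier} \emph{regular} for $(\Y,v_0)$. Beyond a regular letter, advancing through the cells costs about twice what it gains. The bound on the number of irregular letters does not depend on the alphabet size $D$.

\begin{prop}[Information revealed by one call]\label{prop:call}
There is an absolute integer $l_*$ with the following property. Let $k+l_*+l_0\le n$ and $m_n^2\le\delta m_k^2$. Let $\Y$ be $\bar R$-bounded, and suppose that letter $k+1$ of $\omega$ is regular for $(\Y,\omega|k)$. If $|\tilde c-c_\Y|\le\min_vg_v^2$ on $X$, then every minimizer of $f_\omega+\tilde c/s$ over $X$ lies in $\bigcup_{l=1}^{k+l_*}B_{\omega|l}$.
\end{prop}

On this union of balls, $f_\omega$ depends only on $\omega|(k+l_*)$. Each call therefore reveals at most $l_*$ letters, and each letter improves the error by a factor $1-\mathcal O(s)$. The proof of Theorem~\ref{thm:main} removes the bound on the queries by extending the objective so that distant queries reveal nothing about $\omega$.

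\section{Conclusions}\label{sec:concl}

Fixed-base strong convexity is enough for linear convergence of exact JKO steps, but not for acceleration. If the steps are only stationary, the step-size condition of \cite{ZZX} can be relaxed from $\gamma\mu>36$ to $\gamma\mu>2$, and to no smaller constant. Our oracle lower bounds concern the computation of one LFD with a prescribed step size, and the dimension grows with $K$ and $1/s$. They do not cover algorithms that vary the step size, or the Wasserstein discrepancy with unrestricted continuous queries.

\newpage
\appendix

\section{Definitions and Basic Facts}

A field $g\in L^2(\Q)$ is a \emph{strong Wasserstein subgradient} of $F$ at $\Q$ if $F((I+V)_\#\Q)\ge F(\Q)+\langle g,V\rangle_\Q+o(\|V\|_\Q)$ for $V\in L^2(\Q)$.

\begin{fact}\label{fact}
Let $\nu\in\mathcal P_2^r$.
\begin{enumerate}[{\rm(i)}]
\item The OT maps from $\nu$ are the gradients of convex functions that lie in $L^2(\nu)$, so they form a convex cone. The map $T^\Q$ is invertible almost everywhere if $\Q\in\mathcal P_2^r$ \cite[Section 6.2]{AGS}. Also $\W_2\le\W_\nu$.
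\item The function $T\mapsto\W_2^2(T_\#\nu,\Y)-\|T\|_\nu^2$ is concave, as an infimum of affine functions indexed by the couplings of $\nu$ and $\Y$.
\item If $\Q_j\to\Q$ weakly with bounded second moments, then $T^{\Q_j}\to T^\Q$ in $\nu$-measure \cite[Corollary 5.23]{Vil}.
\item If $\Q\in\mathcal P_2^r$, then $I-T_\Q^\bP$ is a strong subgradient of $\frac12\W_2^2(\cdot,\bP)$ at $\Q$ \cite[Section 10.2]{AGS}.
\end{enumerate}
\end{fact}

\begin{lemma}[Matching of clusters]\label{lem:cluster}
Let two measures be carried by finite disjoint unions $\bigcup_jA_j$ and $\bigcup_jA_j'$, with the same mass on $A_j$ as on $A_j'$. Suppose that the supremum of a cost on $\bigcup_jA_j\times A_j'$ is smaller than its infimum on $\bigcup_{j\ne l}A_j\times A_l'$. Then every optimal plan is carried by $\bigcup_jA_j\times A_j'$.
\end{lemma}
\begin{proof}
The off-diagonal part of a plan has equal marginal mass on $A_j$ and $A_j'$. Rematching it diagonally lowers the cost unless that part is zero.
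\end{proof}

\begin{lemma}\label{lem:sqrt}
If $f$ is convex and $\|x-x^*\|^2\le f(x)\le C'\|x-x^*\|^2$ for all $x$, then $\sqrt f$ is $2C'$-Lipschitz.
\end{lemma}
\begin{proof}
Let $r=\|x-x^*\|>0$ and $0\ne g\in\partial f(x)$. Then $r\|g\|\le f(x+rg/\|g\|)\le4C'r^2$, so $\|g\|/(2\sqrt{f(x)})\le2C'$.
\end{proof}

\section{Proofs for Section \ref{sec:step}}

Write $r_i:=\W_\nu(\Q_i,\Q^*)$ and $e_i:=F(\Q_i)-F^*$. The generalized geodesic $\Q_{i,t}$ from $\Q_i$ to $\Q^*$ satisfies
\begin{equation}\label{eq:toward}
F(\Q_{i,t})-F^*\le(1-t)e_i-\frac\mu2t(1-t)r_i^2,\qquad\W_2(\Q_{i,t},\Q_i)\le tr_i .
\end{equation}

\subsection*{Proof of Theorem \ref{thm:stationary}}

(i) Since $T^{\Q_{i+1}}$ is invertible, $\Q_{i+1,t}=(I+tV)_\#\Q_{i+1}$ with $\|V\|_{\Q_{i+1}}=r_{i+1}$. Letting $t\downarrow0$ in \eqref{eq:toward} gives $e_{i+1}+\frac\mu2r_{i+1}^2\le\|g\|r_{i+1}$. Hence $e_{i+1}\le\|g\|^2/(2\mu)$, and $r_{i+1}\le\|g\|/\mu$ by \eqref{eq:growth}. Stationarity gives
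\[
\gamma\|g\|\le\W_2(\Q_i,\Q_{i+1})+\gamma\epsilon'\le r_i+\|g\|/\mu+\gamma\epsilon' .
\]
Thus $\|g\|/\mu\le(r_i+\gamma\epsilon')/(s-1)$. This proves the one-step bound, and iterating it proves the rest.

For the examples, we have $\mu=1$, $\gamma=s$ and $\Q^*=\bP$. Identify $\R^2$ with $\mathbb C$ and let $\alpha:=2\pi/n$. Let $\Q[z]$ be uniform on the $n$ discs of a small common radius centered at $ze^{\mathrm ij\alpha}$, $0\le j<n$. If $|\arg(z'/z)|<\alpha/2$, Lemma~\ref{lem:cluster} shows that the OT map from $\Q[z]$ to $\Q[z']$ translates disc $j$ by $(z'-z)e^{\mathrm ij\alpha}$. Take $\bP=\Q[p]$. By Fact~\ref{fact}(iv), the step from $\Q[y]$ to $\Q[z]$ is $0$-stationary whenever
\begin{equation}\label{eq:polygon}
y=z+s(z-p),\qquad|\arg(z/p)|<\alpha/2,\qquad|\arg(y/z)|<\alpha/2 .
\end{equation}

(ii) The ratio $\sin(\alpha-\theta)/\sin\theta$ equals $1$ at $\theta=\alpha/2$ and $3-4\sin^2(\alpha/4)$ at $\theta=\alpha/4$. For $s<2$ and large $n$, it therefore equals $1+s$ at some $\theta\in(\alpha/4,\alpha/2)$. Put $z=e^{\mathrm i\theta}$, $y=e^{\mathrm i(\alpha-\theta)}$ and $p=((1+s)z-y)/s$. Then $p$ is real and positive, and \eqref{eq:polygon} holds. Since $\Q[y]=\Q[\bar z]$, the step from $\Q[\bar z]$ to $\Q[z]$ is $0$-stationary. By conjugation, so is the reverse step. Neither distribution equals $\bP$.

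(iii) Fix $\vartheta\in(\frac s{1+s},1)$. Put $\theta=\vartheta\alpha/(2s)$, $p=1$, $z=1+\mathrm i\theta$ and $y=1+\mathrm i(1+s)\theta$. For large $n$, \eqref{eq:polygon} holds and
\[
ye^{-\mathrm i\alpha}=1-\mathrm i\big(\alpha-(1+s)\theta\big)+\mathcal O(\alpha^2),\qquad 0<\alpha-(1+s)\theta<\alpha/2 .
\]
As $n\to\infty$, we obtain
\[
\frac{\W_\bP(\Q[z],\bP)}{\W_\bP(\Q[y],\bP)}=\frac{|z-1|}{|ye^{-\mathrm i\alpha}-1|}\longrightarrow\frac{\vartheta}{2s-\vartheta(1+s)} .
\]
The limit tends to $1/(s-1)$ as $\vartheta\uparrow1$. \qed

\subsection*{Proof of Theorem \ref{thm:exact}}

Let $\Delta:=\W_2(\Q_{i+1},\Q_i)$. Compare $\Q_{i+1}$ with $\Q_{i+1,t}$ in \eqref{eq:jko} and let $t\downarrow0$. This gives $e_{i+1}+\frac\mu2r_{i+1}^2\le\Delta r_{i+1}/\gamma$, and so $se_{i+1}\le\Delta^2/(2\gamma)$. Therefore
\[
(1+s)e_{i+1}\le\min_\Q\Big\{F(\Q)-F^*+\frac1{2\gamma}\W_2^2(\Q,\Q_i)\Big\}\le\min\Big\{\frac{e_i}{1+s},\frac{r_i^2}{2\gamma}\Big\},
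\]
where we tested $\Q=\Q_{i,s/(1+s)}$ and $\Q=\Q^*$. The first bound gives \eqref{eq:value}. Using the second bound at $i=0$, the first afterwards, and then \eqref{eq:growth} gives \eqref{eq:distance}.

For sharpness, take $\lambda=\mu=1$ and $\ell(\xi)=-\frac12\xi^\top(H-I)\xi$, where $H=\operatorname{diag}(1,m,m^4)$ and $m$ is large. Fix $\alpha>0$ with $\alpha^2<(1+s)/s$, and set
\[
x^*=(\alpha,1,1/m),\qquad y_0=(-\alpha,1,-1/m),\qquad p=Hx^*,\qquad B=(I+sH)^{-1}.
\]
Let $\bP$ and $\Q_0$ be uniform on the balls of radius $\eta$ around $\pm p$ and $\pm y_0$, respectively. Then $T^{\Q^*}=H^{-1}$. Minimizing over the new position first shows that a JKO step couples $p'\sim\bP$ and $y'\sim\Q_i$ optimally for the cost $-\langle p',By'\rangle$, and returns the law of $B(y'+sp')$.

Let $y_i:=x^*+B^i(y_0-x^*)$, so that $y_{i+1}=B(y_i+sp)$. As $m\to\infty$, we have $\langle p,By_0\rangle\to1/s-\alpha^2/(1+s)>0$. Since $y_i\ge y_0$ coordinatewise, $\langle p,By_i\rangle>0$ for all $i$ when $m$ is large. By Lemma~\ref{lem:cluster} and induction, $\Q_k$ puts mass $1/2$ within $\mathcal O(\eta)$ of each of $\pm y_k$.

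For large $m$, we also have $\langle p,y_0\rangle=-\alpha^2+m-m^2<0$ and $\langle p,y_k\rangle\ge m-\alpha^2>0$. So $T^{\Q_0}$ sends the ball at $p$ near $-y_0$, while $T^{\Q_k}$ sends it near $y_k$. As $\eta\to0$,
\[
\frac{r_k^2}{r_0^2}\longrightarrow\frac{\|y_k-x^*\|^2}{\|y_0+x^*\|^2}\ge\frac{\alpha^2}{(1+s)^{2k}} .
\]
Finally, let $\alpha^2\uparrow(1+s)/s$. \qed

\section{Proofs for Section \ref{sec:hard}}

\subsection*{Proof of Lemma \ref{lem:levels}}

By \eqref{eq:psi}, $G(\tau,u)-\|u\|^2$ is jointly convex and nondecreasing in $\tau$. The positive-part term of $G_j$ is at most
\[
a_j\big(2|u_j-a_j|-a_j/2\big)_++a_j\big(8\sqrt\delta\,\tau-a_j/2\big)_+ .
\]
The first summand is at most $2(u_j-a_j)^2$. The second vanishes unless $a_j\le16\sqrt\delta\,\tau$, and those $a_j$ sum to at most $16\tau/\sqrt\delta$. Hence
\begin{equation}\label{eq:G}
\|u-a\|^2\le G(\tau,u)\le3\|u-a\|^2+128\tau^2 .
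\end{equation}
So $h$ is convex and $\|u-a\|\le\sqrt{h(u)}\le12\|u-a\|$. This gives $\varrho_k\le m_k\le12\varrho_k$, and Lemma~\ref{lem:sqrt} gives $L_0$.

The second formula in \eqref{eq:psi} shows that
\[
G_k(\tau,a_k)\le G_k(\tau,0)+a_k^2,\qquad G_k(\tau,0)\le G_k(\tau,y)+a_k^2\quad(y\in\R).
\]
Let $u^{(k)}$ be the minimizer defining $m_{k-1}$, with its $k$th coordinate changed from $0$ to $a_k$. The change lowers $\|u-a\|^2$ by $a_k^2$, so
\begin{equation}\label{eq:uk}
m_k^2\le h(u^{(k)})\le m_{k-1}^2-a_k^2 .
\end{equation}
Since $a_k^2\ge\delta m_k^2/144$, the left inequality in \eqref{eq:spacing} follows.

Conversely, let $u$ attain $m_k$ and put $\tau=\|u-a\|\in[\varrho_k,m_k]$. Then $a_k^2\le4\delta\tau^2$, so setting $u_k$ to zero raises $\|u-a\|$ to at most $(1+2\delta)\tau$. By convexity in $\tau$ and \eqref{eq:G},
\[
m_{k-1}^2\le2(1+2\delta)^2\tau^2+G(\tau,u)+2\delta G(2\tau,u)+a_k^2\le(1+C\delta)m_k^2 .
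\]
This proves the right inequality. \qed

\subsection*{Proof of Lemma \ref{lem:f}}

(i) We have $f_\omega-\|x\|^2=\tau^2+G(\tau,u)-\|u\|^2$. This is convex because $\tau$ is convex and nonnegative. The bounds follow from \eqref{eq:G} and $\tau\le C\|x-x_\omega^*\|$. Lemma~\ref{lem:sqrt} gives the Lipschitz property.

(ii) Since $\tau\ge\zeta\ge\|u-a\|$ and $t^2+\tau^2\ge2\zeta^2$,
\[
f_\omega(x)\ge h(u)+2\big(\zeta^2-\|u-a\|^2\big)\ge\big(\sqrt{h(u)}+L_0\Theta\|w^\perp\|\big)^2 .
\]
The last step uses $\sqrt{h(u)}\le12\|u-a\|$. As $\sqrt h$ is $L_0$-Lipschitz, for every $k\le n$,
\begin{equation}\label{eq:star}
r_\omega(x)\ge m_k+L_0\big(\Theta\|w^\perp\|-\|u_{>k}\|\big).
\end{equation}
Let $y$ and $y'$ be the values of $\|u_{>k}\|$ for $\omega$ and $\omega'$. The coordinates counted in $y'$ belong to $w^\perp$ for $\omega$, and vice versa. Thus $r_\omega-m_k\ge L_0(\Theta y'-y)$ and $r_{\omega'}-m_k\ge L_0(\Theta y-y')$. Adding $\Theta$ times the second inequality to the first proves (ii).

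(iii) Let $k=|v|$ and $\sigma=\delta m_k$. Define $p_v$ by $w_{v|j}=u_j^{(k)}$ for $j\le k$, all other coordinates of $w$ equal to zero, and
\[
t=\|u^{(k)}-a\|+(6L_0\Theta+2)\sigma .
\]
Let $\omega\succeq v$. On $B_v$ we have $t\ge\zeta$, so $\tau=t\ge\varrho_k\ge q^k/2$. For $j>k$ and small $\delta$,
\[
2u_j+8\sqrt\delta\,t-3a_j\ge\sqrt\delta\,q^k-2\sigma\ge0 .
\]
Consequently, on $B_v$,
\[
f_\omega(x)=2t^2+\|w\|^2+\sum_{j\le k}\big(G_j(t,w_{v|j})-w_{v|j}^2\big)+\sum_{j>k}\big(8\sqrt\delta\,a_jt-2a_j^2\big),
\]
which depends only on $v$. Lowering the $t$-coordinate of $p_v$ by $(6L_0\Theta+2)\sigma$ gives a point where $f_\omega=h(u^{(k)})$. So \eqref{eq:uk}, \eqref{eq:spacing} and (i) give $|r_\omega-m_k|\le C_1\delta m_k$ on $B_v$. In particular, $\|x\|\le\|x_\omega^*\|+r_\omega(x)\le20$ there.

If $\omega\not\succeq v$, then $w_v$ is a coordinate of $w^\perp$. On $B_v$ we then have $\|w^\perp\|\ge a_k-\sigma$ and $\|u_{>k}\|\le\sigma$. By \eqref{eq:star}, $r_\omega\ge m_k+a_k-2\sigma\ge(1+\sqrt\delta/24)m_k$. \qed

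\subsection*{Proof of Lemma \ref{lem:cells}}

By \eqref{eq:spacing}, we can choose $l_0$ and then $M$ so that, for all small $\delta$ and all $i\le n-l_0$,
\begin{equation}\label{eq:M}
(1+C_1\delta)^2m_{i+l_0}^2<\big(1-(\Theta C_0+6\kappa)\delta\big)m_i^2,\qquad(1-C_1\delta+M\delta)m_{i+l_0}\ge m_i .
\end{equation}

(i) Both claims are clear where the bump term vanishes. Elsewhere, let $v$ attain its maximum, so that $x\in B_v$. Then $\min_\omega r_\omega(x)\ge m_v/2$, which gives the first claim. If $v\not\preceq\omega$, then for small $\delta$,
\[
R(x)\le(1+C_1\delta+M\delta)m_v\le(1+\sqrt\delta/24)m_v\le r_\omega(x).
\]

(ii) By Lemma~\ref{lem:f}(ii), the relatively open sets $U_v$ with $|v|=k\ge1$ are disjoint. Since $R\ge\min_\omega r_\omega$, they cover $X\cap\{R<m_{k-1}\}$. Also $U_{vj}\subset U_v$. This proves the first two assertions.

The set $U_{vj}$ contains $x_\omega^*$ if and only if $\omega\succeq vj$. It is thus a nonempty proper open subset of the connected set $X$, and it has a boundary point $x$. If $R(x)<m_v$, then $x$ lies in one of the disjoint open sets of depth $|v|+1$, which is impossible for a boundary point. So $R(x)=m_v$. The same openness and disjointness at depth $|v|$ give $x\in U_v$, hence $x\in X_v$. By continuity of $R$, the points of $U_{vj}$ near $x$ lie in $X_{vj}$.

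(iii) Consider the segment from $p_{\omega|(i+l_0)}$ to $x_\omega^*$. By convexity and \eqref{eq:M}, the required bound on $f_\omega$ holds along the whole segment. The function $R$ is at least $m_i$ at the first endpoint by \eqref{eq:M}, and it is zero at the second by (i). A point of the segment with $R=m_i$ lies in $X_{\omega|i}$. \qed

\subsection*{Proof of Lemma \ref{lem:bulk}}

\paragraph{Choice of the bulk.}
Let $\eta:=\min_vg_v^2/100$, and triangulate $X$ by simplices of diameter at most $\eta$. For each vertex $x$, put two opposite points $x\pm z\in\Sigma_v$ into $S_v$. Join all these points by rectifiable curves in $\Sigma_v$, and add fine subdivisions of the curves to $S_v$. Then:
\begin{enumerate}[(a)]
\item any two points of $S_v$ are joined by a chain of distinct points of $S_v$ whose squared steps sum to at most $\eta$;
\item each $x\in\overline{X_v}$ is a convex combination of points $b\in S_v$ with $\|x-b\|^2\le g_v^2+4\eta$.
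\end{enumerate}
Fix $b_v\in S_v$, and choose $W$ with $400\bar R/\sqrt W\le\eta/|S|$.

\paragraph{Proof of (i).}
Call $\varphi:\R^d\to[-\infty,\infty)$ \emph{admissible} if it is finite on $S$, the function $\varphi-\|\cdot\|^2$ is concave, and
\begin{equation}\label{eq:heavy}
\varphi(\xi)\le\varphi(b)+\|\xi-b\|^2+\eta/|S|\qquad(b\in S,\ \|\xi\|\le100).
\end{equation}
Write $\varphi_v:=\varphi(b_v)$. By (a) and \eqref{eq:heavy}, $|\varphi-\varphi_v|\le2\eta$ on $S_v$. On $\overline{X_v}$ we use (b), with \eqref{eq:heavy} for the upper bound and concavity for the lower bound. This gives
\begin{equation}\label{eq:flat}
|\varphi-\varphi_v|\le g_v^2+7\eta\le2g_v^2\qquad\text{on }S_v\cup\overline{X_v}.
\end{equation}
By Lemma~\ref{lem:cells}(ii), $\overline{X_v}$ meets $\overline{X_{vj}}$. Hence $|\varphi_v-\varphi_{vj}|\le4g_v^2\le\Theta s(m_v^2-m_{vj}^2)$, by \eqref{eq:spacing} and the definition of $\Theta$. Summing,
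\begin{equation}\label{eq:edge}
|\varphi_v-\varphi_{v'}|\le\Theta s(m_v^2-m_{v'}^2)\qquad(v\preceq v').
\end{equation}

It remains to check that $c_\Y$ is admissible, and to set $\Phi_v:=c_\Y(b_v)$. Concavity holds as in Fact~\ref{fact}(ii). In an optimal plan from $\beta+\delta_b$ to $\Y$, let $\bar y$ be the mean destination of the atom at $b$. Then $W\|\bar y-b\|^2\le\bar R^2$. Move one unit of this atom to $\xi$, keeping its conditional law of destinations. The cost changes by
\[
\|\xi-b\|^2+2\langle\xi-b,b-\bar y\rangle\le\|\xi-b\|^2+400\bar R/\sqrt W,
\]
which proves \eqref{eq:heavy}.

\paragraph{Proof of (ii).}
We raise an optimal dual potential on the subtree of each letter, and show that for most letters this loses almost nothing in the dual objective.

Let $\pi$ be an optimal plan from $\beta+\delta_{b_{v_0}}$ to $\Y$. Kantorovich duality provides $\varphi:S\to\R$ such that, with $\psi(y):=\min_{b\in S}\{\|b-y\|^2-\varphi(b)\}$,
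\[
\varphi(b)+\psi(y)=\|b-y\|^2\qquad\pi\text{-almost everywhere}.
\]
The formula $\varphi(\xi):=\inf_y\{\|\xi-y\|^2-\psi(y)\}$ extends $\varphi$ to $\R^d$. Averaging the expression in braces over the destinations of $b$ gives \eqref{eq:heavy} as above. So $\varphi$ is admissible and satisfies \eqref{eq:flat} and \eqref{eq:edge}.

Fix a letter $j$, and let $S^j:=\bigcup_{v\succeq v_0j}S_v$. For $v\succeq v_0j$, set
\[
\theta_v:=\varphi_{v_0}+2s(m_k^2-m_v^2)-C_2s\delta m_k^2,
\]
where the absolute constant $C_2$ is chosen in Step 1.

\emph{Step 1: comparison between cells.} Let $v'\succeq v_0j$, $p'\in\overline{X_{v'}}$, $p\in\overline{X_v}$ and $\Delta:=\|p-p'\|$. We claim that
\begin{align}
\theta_{v'}-\theta_v&\le(\Delta^2+g_v^2)/6&&\text{if }v\succeq v_0j,\label{eq:inside}\\
\theta_{v'}-\varphi_v+2g_v^2&\le\Delta^2/6&&\text{otherwise.}\label{eq:outside}
\end{align}
By continuity, we may assume $p\in X_v$ and $p'\in X_{v'}$. Note that $R(p')\le(1+C_0\delta)m_{v'}$.

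For \eqref{eq:inside}, we may assume $|v|<|v'|$. Then $R(p)\ge m_v$, so $m_v-m_{v'}\le L\Delta+C_0\delta m_v$. Therefore
\[
\theta_{v'}-\theta_v\le4sm_v(L\Delta+C_0\delta m_v)\le\Delta^2/6+(24L^2s+4C_0\delta)sm_v^2\le(\Delta^2+g_v^2)/6,
\]
because $\delta=24L^2s$ and $\kappa=30C_0$.

For \eqref{eq:outside}, let $o$ be the longest common prefix of $v$ and $v'$, so that $o\preceq v_0$. Let $o':=v'|(|o|+1)$. The segment from $p'$ to $p$ leaves $U_{o'}$, so by Lemma~\ref{lem:cells}(ii) it contains a point with $R=m_o$. It follows that both $m_o-m_{v'}$ and $m_o-m_v$ are at most $L\Delta+C_0\delta m_o$, and that $m_o\le2m_k+L\Delta$. Apply \eqref{eq:edge} from $o$ to $v_0$ and from $o$ to $v$. Since $m_{v'}\le m_k\le m_o$,
\begin{align*}
\varphi_{v_0}-\varphi_v+2s(m_k^2-m_{v'}^2)+2g_v^2&\le Csm_o(\Delta+\delta m_o)\\
&\le C\big(sm_k\Delta+s\Delta^2+s\delta m_k^2\big)\le\Delta^2/6+C_2s\delta m_k^2
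\end{align*}
for small $s\le\delta$ and a suitable $C_2$. This is \eqref{eq:outside}.

\emph{Step 2: the modified potential.} Let $\tilde\varphi:=\max\{\varphi,\theta_v\}$ on each $S_v\subset S^j$, and $\tilde\varphi:=\varphi$ on $S\setminus S^j$. Put
\[
\tilde\psi(y):=\min_{b\in S}\{\|b-y\|^2-\tilde\varphi(b)\},\qquad e_j(b,y):=\|b-y\|^2-\tilde\varphi(b)-\tilde\psi(y)\ge0 .
\]
For $v\succeq v_0j$, weak duality gives
\begin{equation}\label{eq:dual}
\Phi_v\ge\tilde\varphi(b_v)+\int\tilde\varphi\dd\beta+\int\tilde\psi\dd\Y\ge\Phi_{v_0}+\theta_v-\varphi_{v_0}-\int e_j\dd\pi .
\end{equation}

\emph{Step 3: the total loss is bounded.} Let $\hat y$ be the projection of $y$ onto $X$, and let $\Pi_j$ be the orthogonal projection onto $\bigoplus_{v\succeq v_0j}Z_v$. We claim that, $\pi$-almost everywhere,
\begin{equation}\label{eq:loss}
e_j(b,y)\le2\|b-y\|^2\big(\mathbf 1_{\{b\in S^j\}}+\mathbf 1_{\{\hat y\in U_{v_0j}\}}\big)+2\|\Pi_j(y-b)\|^2 .
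\end{equation}
Let $b'$ attain $\tilde\psi(y)$. If $\tilde\varphi(b')=\varphi(b')$, then $\tilde\psi(y)\ge\psi(y)$ and $e_j(b,y)=0$. Otherwise $b'=x'+z'\in S_{v'}\subset S^j$ and $\tilde\varphi(b')=\theta_{v'}$. Write $b=x+z\in S_v$. Let $p\in\overline{X_v}$ and $p'\in\overline{X_{v'}}$ be nearest points to $x$ and $x'$. If $v\ne v'$, the definition of $\Sigma_v$ gives
\[
\|b-b'\|^2=\|x-x'\|^2+\|z\|^2+\|z'\|^2\ge\tfrac13\big(\|p-p'\|+g_v\big)^2 .
\]
So \eqref{eq:inside}, \eqref{eq:outside} and \eqref{eq:flat} yield $\theta_{v'}-\tilde\varphi(b)\le\frac12\|b-b'\|^2$. This also holds trivially if $v=v'$. Hence
\[
e_j(b,y)\le\tfrac12\|b-b'\|^2+\|b-y\|^2-\|b'-y\|^2\le2\|b-y\|^2 .
\]
This proves \eqref{eq:loss} unless both indicators vanish. In that case $\Pi_jb=0$, and
\begin{align*}
\|b'-y\|^2&=\|x'-y\|^2+\|z'\|^2-2\langle z',\Pi_jy\rangle\\
&\ge\|\hat y-y\|^2+\|x'-\hat y\|^2+\tfrac12\|z'\|^2-2\|\Pi_jy\|^2\\
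&\ge\|\hat y-y\|^2+\tfrac13\|p'-\hat y\|^2-2\|\Pi_jy\|^2,
\end{align*}
where we used $\|p'-x'\|\le\|z'\|$. Since $\psi(y)\le\|\hat y-y\|^2-\varphi(\hat y)$,
\[
e_j(b,y)=\psi(y)+\theta_{v'}-\|b'-y\|^2\le\theta_{v'}-\varphi(\hat y)-\tfrac13\|p'-\hat y\|^2+2\|\Pi_jy\|^2 .
\]
By \eqref{eq:flat} and \eqref{eq:outside} with $p=\hat y$, the right side is at most $2\|\Pi_j(y-b)\|^2$. This proves \eqref{eq:loss}.

As $j$ varies, the sets $S^j$ are disjoint, the sets $U_{v_0j}$ are disjoint, and the ranges of the $\Pi_j$ are orthogonal. Thus $\sum_j\int e_j\dd\pi\le6\bar R^2$. At most $6\bar R^2/(s\delta m_n^2)$ letters have $\int e_j\dd\pi>s\delta m_n^2$. For all other letters, \eqref{eq:dual} gives \eqref{eq:barrier}. \qed

\subsection*{Proof of Proposition \ref{prop:call}}

Let $J:=f_\omega+\tilde c/s$, $I_i:=m_i^2+\Phi_{\omega|i}/s$ and $C_3:=\Theta C_0+3\kappa$. Lemma~\ref{lem:bulk}(i) gives
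\begin{equation}\label{eq:J}
|J-f_\omega-\Phi_v/s|\le3\kappa\delta m_v^2\qquad\text{on }X_v .
\end{equation}
Let $x$ minimize $J$. By Lemma~\ref{lem:cells}(iii),
\begin{equation}\label{eq:upper}
J(x)<I_i-C_3\delta m_i^2\qquad(0\le i\le n-l_0).
\end{equation}
Let $X_v$ be the cell containing $x$. From now on, $i$ is the length of the longest common prefix of $v$ and $\omega$.

\emph{Step 1: $i\le k+l_1$ for an absolute integer $l_1$.} We may assume $v\succeq\omega|(k+1)$. We have $f_\omega(x)\ge m_v^2-C\delta m_k^2$. This follows from Lemma~\ref{lem:cells}(i) if $|v|<n$, and from $m_n^2\le\delta m_k^2$ if $|v|=n$. By \eqref{eq:upper}, \eqref{eq:J} and \eqref{eq:barrier},
\[
I_k>J(x)\ge I_k+(m_k^2-m_v^2)-C\delta m_k^2 .
\]
Now \eqref{eq:spacing} bounds $|v|-k$ by an absolute constant $l_1$. We will take $l_*>l_1$, so that $i\le n-l_0$.

\emph{Step 2: $x\in B_{\omega|l}$ for some $l$.} Suppose not. If $v=\omega|i$, then $f_\omega(x)\ge R(x)^2\ge m_i^2$ by Lemma~\ref{lem:cells}(i). So $J(x)\ge I_i-3\kappa\delta m_i^2$, contradicting \eqref{eq:upper}.

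If $|v|>i$, some $\omega'\succeq v$ has $r_{\omega'}(x)<m_{|v|-1}\le m_i$. Lemma~\ref{lem:f}(ii) gives $r_\omega(x)\ge m_i+\Theta(m_i-m_{|v|-1})$. Together with Lemma~\ref{lem:bulk}(i), this yields
\[
f_\omega(x)\ge m_i^2+\Theta(m_i^2-m_{|v|-1}^2),\qquad\Phi_v/s\ge\Phi_{\omega|i}/s-\Theta(m_i^2-m_v^2).
\]
By \eqref{eq:J} and \eqref{eq:spacing}, $J(x)\ge I_i-C_3\delta m_i^2$. This again contradicts \eqref{eq:upper}.

\emph{Step 3: $l\le k+l_*$.} On $B_{\omega|l}$, both $R$ and $r_\omega$ are at most $(1+C\delta)m_l$. If $l>k+l_*$ and the constant $l_*$ is large enough, this is less than $m_{k+l_1}$. Then $x\in U_{\omega|(k+l_1+1)}$, contradicting Step 1. \qed

\section{Proofs for Section \ref{sec:lower}}

\subsection*{Proof of Theorem \ref{thm:main}}

\paragraph{Parameters.}
Choose $n\ge Kl_*+l_0$ so large that $m_n^2\le\delta m_{Kl_*}^2$, which is possible by Lemma~\ref{lem:levels}. Let $C_4\ge10^6$ be an absolute upper bound for all $f_\omega$ on $X$. Set
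\begin{gather*}
\Gamma_0:=10^6(1+1/s),\qquad\Gamma:=\Gamma_0+C_4,\qquad\Lambda_{\max}:=3\Gamma\cdot2^{K+3},\\
\bar R:=201+s\Lambda_{\max},\qquad D_0:=6\bar R^2/(s\delta m_n^2).
\end{gather*}
None of these depends on $D$. Choose $D\ge2^{K+3}(D_0+1)$, and then the bulk $\beta$ from Lemma~\ref{lem:bulk}. Add a unit vector $e$ orthogonal to all previous coordinates. For $x\in X$, let
\[
\Q_x:=\beta+\delta_{x+\epsilon e}.
\]
The starting point is $\Q_0$, given by $x=0$. We take $\epsilon\in(0,1)$ with $\epsilon(2\bar R+\epsilon)\le\min_vg_v^2$. Then $\tilde c(x):=\W_2^2(\Q_x,\Y)$ meets the requirement of Proposition~\ref{prop:call} for every $\bar R$-bounded $\Y$.

\paragraph{The base.}
Let $\nu=\nu_1+\nu_2$. The measure $\nu_1$ spreads each atom of $\beta$ uniformly over a small ball centered at that atom. The radius is less than half the distance between any two atoms, and small enough that $\W_2(\nu_1,\beta)\le1$. The measure $\nu_2$ has mass $1$ and is uniform on the unit ball around $He$. For large $H$ and all $x\in X$, the gradient of the convex function
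\[
z\mapsto\max\Big\{\max_{b\in S}\big(\langle z,b\rangle-\tfrac12\|b\|^2\big),\ \langle z,x+\epsilon e\rangle-\tfrac12\epsilon H\Big\}
\]
sends the ball around $b$ to $b$, and the ball around $He$ to $x+\epsilon e$. It is therefore the OT map $T_x:=T^{\Q_x}$. In particular, $x\mapsto T_x$ is an affine isometry into $L^2(\nu)$.

We claim that every $\Q$ satisfies
\begin{equation}\label{eq:coarse}
\W_\nu(\Q,\Q_0)\le2\Delta+402,\qquad\Delta:=\W_2(\Q,\Q_0).
\end{equation}
Let $\sigma:=(T^\Q)_\#\nu_2\le\Q$. Let $\sigma_0\le\Q_0$ be a measure of mass $1$ sent to $\sigma$ by an optimal plan from $\Q_0$ to $\Q$. The support of $\Q_0$ has diameter at most $200$. Hence $\|T^\Q-T_0\|_{\nu_2}=\W_2(\sigma,\delta_{\epsilon e})\le\Delta+200$. The restriction of $T^\Q$ to $\nu_1$ is optimal, so
\[
\|T^\Q-T_0\|_{\nu_1}\le1+\W_2(\nu_1,\Q-\sigma)\le2+\W_2(\beta,\Q_0-\sigma_0)+\Delta\le202+\Delta .
\]
In the last step, at most one unit of mass has to move. This proves \eqref{eq:coarse}. Thus the convex set of OT maps
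\[
\mathcal B:=\{T^\Q:\W_\nu(\Q,\Q_0)\le500\}
\]
contains $T^\Q$ whenever $\W_2(\Q,\Q_x)\le1$ for some $x\in X$.

\paragraph{The objectives.}
For a word $\omega$ of length $N$ and $\Lambda\in\{3\Gamma,6\Gamma,\dots,\Lambda_{\max}\}$, define
\[
F_{\omega,\Lambda}(\Q):=\|T^\Q-T_0\|_\nu^2+\min\big\{(1-t)(f_\omega(x)-\|x\|^2)+t\Lambda\big\}.
\]
The minimum is over $(t,x,T')\in[0,1]\times X\times\mathcal B$ with $T^\Q=(1-t)T_x+tT'$, and it is $+\infty$ if there is no such triple. As a function of $T^\Q$, this minimum is the convex envelope of two convex functions. So $F_{\omega,\Lambda}$ is $2$-strongly convex a.g.g.\ with base $\nu$.

By tightness, Fact~\ref{fact}(iii) and Fatou's lemma, $\mathcal B$ is compact for convergence in $\nu$-measure. The squared norm and $T\mapsto\W_2^2(T_\#\nu,\Y)$ are lower semi-continuous for this convergence. Hence the minimum is attained, $F_{\omega,\Lambda}$ is lower semi-continuous, and all JKO steps exist.

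Since $\|T_x-T'\|_\nu^2\le10^6$, a minimizing triple gives $F_{\omega,\Lambda}(\Q)\ge(1-t)f_\omega(x)+t(\Lambda-10^6)$. Also $F_{\omega,\Lambda}(\Q_x)\le f_\omega(x)$. Therefore
\begin{equation}\label{eq:initial}
\Q^*=\Q_{x_\omega^*},\qquad F^*=0,\qquad F(\Q_0)\le C_4,\qquad0<\W_\nu(\Q_0,\Q^*)=\varrho_0\le1 .
\end{equation}

\paragraph{Arbitrary queries.}
For a query $\Y$, let
\[
J_0(x):=f_\omega(x)+\tfrac1s\W_2^2(\Q_x,\Y),\qquad J_1(T'):=\Lambda+\|T'-T_0\|_\nu^2+\tfrac1s\W_2^2(T'_\#\nu,\Y).
\]
By Fact~\ref{fact}(ii), the JKO objective of a triple $(t,x,T')$ is at least
\[
(1-t)J_0(x)+tJ_1(T')-t(1-t)\Gamma_0,
\]
with equality at $t=0$ and $t=1$. So if $\min J_0$ and $\min J_1$ differ by more than $\Gamma_0$, every optimal triple has $t$ at the endpoint with the smaller minimum. Define
\[
\chi(\Y):=\frac1s\Big(\min_{x\in X}\W_2^2(\Q_x,\Y)-\min_{T'\in\mathcal B}\W_2^2(T'_\#\nu,\Y)\Big).
\]
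This does not depend on $(\omega,\Lambda)$, and $|\min J_0-\min J_1-\chi(\Y)+\Lambda|\le C_4$. We conclude:
\begin{enumerate}
\item[(0)] If $\chi(\Y)<\Lambda-\Gamma$, the answer is $\{\Q_x:x\in\argmin_XJ_0\}$.
\item[(1)] If $\chi(\Y)>\Lambda+\Gamma$, the answer is $\{T'_\#\nu:T'\in\argmin_{\mathcal B}J_1\}$, which does not depend on $(\omega,\Lambda)$.
\end{enumerate}
Moreover, if $\Delta:=\min_x\W_2(\Q_x,\Y)\ge1$, we may move distance $1$ along a geodesic from the nearest $\Q_x$ toward $\Y$ and remain in $\mathcal B$. This gives $s\chi(\Y)\ge2\Delta-1$. So every query with $\chi(\Y)\le\Lambda_{\max}$ is $\bar R$-bounded.

\paragraph{Counting information.}
Draw $\omega$ and $\Lambda$ independently and uniformly. By conditioning on its randomness, we may assume that the algorithm is deterministic. For each string in $\{0,1\}^K$, define a simulated run as follows. If bit $i$ is $1$, answer call $i$ as in (1). If it is $0$, answer as in (0), but minimize $J_0$ only over $\bigcup_{l=1}^{il_*}B_{\omega|l}$.

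By Lemma~\ref{lem:f}(iii) and induction, query $i$ of a simulated run depends only on the first $i-1$ bits and on $\omega|(i-1)l_*$. Its output depends only on the bits and on $\omega|k$, where $k:=Kl_*$. For each $\omega$, there are fewer than $2^K$ simulated queries and at most $2^K$ simulated outputs. Consider three events.
\begin{enumerate}[(a)]
\item Some simulated query has $|\chi(\Y)-\Lambda|\le\Gamma$. Each query does this for at most one value of $\Lambda$, so the probability is at most $1/8$.
\item At some call $i$, a simulated query $\Y$ is $\bar R$-bounded and the next letter of $\omega$ is irregular for $(\Y,\omega|(i-1)l_*)$. That letter is independent of this pair. By Lemma~\ref{lem:bulk}(ii), the probability is at most $2^KD_0/D$.
\item Some simulated output has $\W_\nu(\widehat\Q,\Q^*)\le\varrho_k/2$. If two words first differ at letter $k+1$, their minimizers are $\sqrt2\varrho_k$ apart in $\W_\nu$. So each output succeeds for at most one value of that letter, and the probability is at most $2^K/D$.
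\end{enumerate}
With probability at least $3/4$, none of these events occurs. Then (0), (1) and Proposition~\ref{prop:call} show by induction that the true run equals one of the simulated runs. By \eqref{eq:growth},
\[
F(\widehat\Q)-F^*\ge\W_\nu^2(\widehat\Q,\Q^*)\ge\frac{\varrho_k^2}4\ge\frac{q^{2k}}{16}\ge\frac1{16}e^{-4Al_*sK}.
\]
Together with \eqref{eq:initial}, this proves the theorem. \qed

\subsection*{Proof of Theorem \ref{thm:particle}}

Scale to $\lambda=2$. Use the same $n$, take $\bar R:=R_0+201$, and choose $D$ and $\beta$ as before. Let $\mathsf n:=W|S|+1$, with each point having mass $1$. Add orthonormal vectors $e$ and $e_b$, $b\in S$, and define
\[
\Q_x:=W\sum_{b\in S}\delta_{b+\epsilon e_b}+\delta_{x+\epsilon e},\qquad\bP:=W\sum_{b\in S}\delta_{He_b}+\delta_{He}.
\]
Let $\Xi$ be the convex hull of $X+\epsilon e$ and the points $b+\epsilon e_b$. Each $\xi\in\Xi$ is a convex combination
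\[
\xi=t(x+\epsilon e)+\sum_{b\in S}t_b(b+\epsilon e_b),\qquad x\in X,
\]
in which $t$, $t_b$ and $tx$ are affine functions of $\xi$. Set $\ell_\omega(\xi):=-t\,(f_\omega(x)-\|x\|^2)$. This is concave, because the perspective of a convex function is convex.

Let $\Y$ be an $\mathsf n$-point measure with $\W_2(\Y,\Q_0)\le R_0$. Fix optimal matchings of a JKO minimizer with $\bP$ and with $\Y$. A point $\xi$ matched to $p$ and $y$ must minimize
\[
-\ell_\omega(\xi)+\|\xi\|^2-2\langle\xi,p\rangle+\|\xi-y\|^2/s
\]
over $\Xi$, and $\|y\|\le R_0+101$. If $p=He_b$, moving $\xi$ to $b+\epsilon e_b$ lowers the third term by $2H\epsilon(1-t_b)$. It changes the other terms by at most a multiple of $1-t_b$ that does not depend on $H$. So $t_b=1$ for large $H$. In the same way, $t=1$ if $p=He$. Hence every JKO minimizer has the form $\Q_x$. The same argument without the last term applies to $\Q^*$.

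Now $F(\Q_x)=f_\omega(x)+\text{const}$. So $\Q^*=\Q_{x_\omega^*}$, $F(\Q_0)-F^*\le C$ and $\W_2(\Q_0,\Q^*)\le1$. In particular, every permitted query has $\W_2(\Y,\Q_0)\le R_0$. Choose $\epsilon$ small before choosing $H$. Then every such query is $\bar R$-bounded, and Proposition~\ref{prop:call} applies to $\tilde c(x)=\W_2^2(\Q_x,\Y)$.

Finally, let $\hat\xi$ be the point of the output that is matched to $He$ in an optimal matching with $\bP$. Under this matching, $F$ is a sum of $2$-strongly convex functions of the individual points, and $\Q^*$ minimizes each of them. Thus $F(\widehat\Q)-F^*\ge\|\hat\xi-\epsilon e-x_\omega^*\|^2$. The counting argument above, with all bits equal to $0$ and with this distance in event (c), gives \eqref{eq:lb}. \qed

\end{document}
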